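# The Price of Overlap in Nonlinear Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear robust PCA (NRPCA) removes sparse noise from $n$ samples of a manifold in $\mathbb R^p$. It runs robust PCA on overlapping patches of about $k$ points, all sharing one sparse matrix. Its known error bound exceeds the linearization error of the patches by a factor $\sqrt{pk}$. How much of this factor is real? Does sharing the sparse matrix reduce it? We study both questions for fixed intrinsic dimension, incoherent patches of comparable size built from the clean points, and a small constant fraction of corruptions in each row and column of each patch.

With the published weights and $C\log n\le k\le cp$, we construct smooth manifolds of bounded curvature on which the factor has order $\sqrt{p/k}$, even without noise. Different weights reduce it to $O(p^{1/4})$. In the worst case, no weights that are comparable across patches do better, even if they are chosen with knowledge of the truth. This lower bound extends to a class of convex spectral penalties. Solving the patches separately and averaging gives a factor $O(1)$.

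## 1 Introduction

Many data sets lie near a low dimensional manifold but have some grossly wrong entries. A model for such data is
$$\tilde X_i=X_i+S_i+E_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ is sampled from a $d$-dimensional manifold in $\mathbb R^p$, $S_i$ is sparse, and $E_i$ is small. Lyu, Sha, Qin, Yan, Xie and Wang [10] proposed NRPCA to estimate the $S_i$. Their program applies robust PCA [1, 3] to the neighborhood of every sample and requires all neighborhoods to agree on the sparse part. They bound the average error per point by $C\sqrt{pk}$ times the root mean square deviation of the patches from their tangent spaces. We know of no later improvement of this bound, and of no lower bound for the program. They also ask whether joint recovery is better than treating each patch alone, and their experiments indicate that it is.

For a single matrix, dimension factors of this kind have been studied at length. Zhou et al. [14] proved stability of robust PCA with the factor $\sqrt{pk}$ and suggested that it might be removable. Wong and Lee [13] reduced it. Hsu, Kakade and Zhang [7] proved entrywise $\ell_1$ stability for deterministic supports, and Chen et al. [4] obtained nearly optimal rates for random noise and random signs. For matrix completion, Krahmer and Stöger [8] showed that adversarial noise can create distant feasible points whose nuclear norm is no larger than that of the truth. These works do not treat coupled patches.

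In this paper we show that the coupling itself creates a dimension factor. The table lists the factor by which the linearization error is amplified. The assumptions, which include bounded $d$ and bounded coherence, are given in §4.

| Method | Lower bound | Upper bound |
|---|---|---|
| NRPCA with the weights of [10], $k\le cp$ | $\sqrt{p/k}$ (Theorem 4.3) | $\sqrt{pk}$ (random supports, [10]) |
| NRPCA with the best comparable weights | $p^{1/4}$ (Theorem 4.5) | $p^{1/4}$ (Theorem 4.4) |
| Separate patches, then averaging | | $O(1)$ (Theorem 5.1) |

Three consequences follow. First, for polylogarithmic $k$, the bound of [10] is sharp up to logarithms. Second, retuning the program lowers the exponent of $p$ from $1/2$ to exactly $1/4$. Third, in the worst case joint recovery is polynomially less accurate than patchwise recovery. The lower bounds hold for every minimizer, and they use no dense noise.

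## 2 Methodology

Write (1) as $\tilde X=X+S+E\in\mathbb R^{p\times n}$. As in the theorem of [10], the $i$th patch is $N_i=\{j:\|X_j-X_i\|_2\le\eta\}$. Put $m_i=|N_i|$ and $\bar k=\max_i m_i$. For a $p\times n$ matrix $Z$, let $Z^{(i)}$ consist of its columns in $N_i$. The operator $\mathcal C$ subtracts the mean column of a matrix from each of its columns. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns.

NRPCA returns a minimizer $\hat S$ of
$$\min_{S',M_1,\dots,M_n}\ \sum_{i=1}^n\Big(\lambda_i\|\tilde X^{(i)}-M_i-S'^{(i)}\|_F^2+\|\mathcal CM_i\|_*+\beta_i\|S'^{(i)}\|_1\Big).\tag{2}$$
When $E=0$, the denoised data are $\hat Z=\tilde X-\hat S$. Eliminating the $M_i$, as in [10, §6], gives
$$\min_Z\ \sum_{i=1}^n\Big(\Psi_i(\mathcal CZ^{(i)})+\beta_i\|\tilde X^{(i)}-Z^{(i)}\|_1\Big),\qquad \Psi_i(M)=\sum_l\psi_i(\sigma_l(M)).\tag{3}$$
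Here $\sigma_l(M)$ are the singular values, $\psi_i(0)=0$, and $\psi_i'(\sigma)=\min\{\sigma/\tau_i,1\}$ with $\tau_i=1/(2\lambda_i)$. Equivalently,
$$\Psi_i(M)=\max_{\|Y\|\le1}\Big(\langle Y,M\rangle-\frac{\tau_i}2\|Y\|_F^2\Big).\tag{4}$$

Let $L^{(i)}$ be the projection of $X^{(i)}$ onto the affine tangent space at $X_i$, and set
$$R^{(i)}=\tilde X^{(i)}-S^{(i)}-L^{(i)},\qquad \epsilon_i=\|R^{(i)}\|_F,\qquad \epsilon=(\epsilon_1,\dots,\epsilon_n).$$
Thus $R^{(i)}$ contains both the effect of curvature and the dense noise. We assume $\epsilon\ne0$. Since $\sum_i\|R^{(i)}\|_{2,1}\le\sqrt{n\bar k}\,\|\epsilon\|_2$, we normalize the loss of [10] and define the *amplification*
$$\mathcal A(\hat S)=\frac{\sum_i\|\hat S^{(i)}-S^{(i)}\|_{2,1}}{\sqrt{n\bar k}\,\|\epsilon\|_2}.$$
In this notation, [10, Theorem 4.2] states that $\mathcal A(\hat S)\le C\sqrt{p\bar k}$ with high probability for the weights
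$$\lambda_i=\min\{m_i,p\}^{1/2}/\epsilon_i,\qquad \beta_i=\max\{m_i,p\}^{-1/2}.\tag{5}$$

In §3 we describe the manifolds behind our lower bounds. In §4 we state the results for (2) and (3), and in §5 we treat separate patches. All proofs are in the appendix.

## 3 Geometric explanation

Let $\phi_1,\phi_1',\dots,\phi_d,\phi_d'$ be the normalized indicator vectors of disjoint subsets of $\{2,\dots,p\}$, each of size $\lfloor p/(8d)\rfloor$. For an integer $\omega\ge\sqrt p$, put $a=\omega^{-2}$. Let $\mathcal M_\omega$ be the image of the torus $(\mathbb R/2\pi\mathbb Z)^d$ under
$$x(t)=a\cos(\omega t^1)\,e_1+\sum_{l=1}^d\big(\cos t^l\,\phi_l+\sin t^l\,\phi_l'\big).$$
This is a flat torus carrying a shallow wave in one coordinate. If $|t-t'|$ denotes distance on the torus, then
$$\tfrac2\pi|t-t'|\le\|x(t)-x(t')\|_2\le\sqrt2\,|t-t'|,\qquad \|D^2x(t)[v,v]\|_2\le\sqrt2\,|v|^2.\tag{6}$$
By Federer's formula [6, Theorem 4.18], the reach is the infimum of $\|x'-x\|_2^2/(2\operatorname{dist}(x'-x,T_x))$, where $T_x$ is the tangent space at $x$. So (6) shows that it is at least $1/4$. The vectors $\partial_lx$ are orthogonal, have norms in $[1,\sqrt2]$, and have entries $O(\sqrt{d/p})$. Hence all tangent spaces are incoherent.

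The rest of this section is heuristic. Suppose that the wave is much longer than a patch, so that $a\gg\eta^2$. An isolated patch can be flattened by moving its points a distance $\eta^2$. However, a coordinate that is affine on all overlapping patches is constant on the torus. To flatten the wave, the joint program must therefore erase it, which moves the points a distance $a$.

Erasing the wave costs about $\beta ka$ per patch. Keeping it costs about $\min\{\sqrt k\eta^2,\,k\eta^4/\tau\}$. So waves are erased up to the amplitude
$$a\approx\min\Big\{\frac{\eta^2}{\beta\sqrt k},\ \frac{\eta^4}{\beta\tau}\Big\}.$$
For the weights (5), this is $\sqrt{p/k}\,\eta^2$.

One might increase $\beta$, but sparse noise of low rank is removed only if $\beta\lesssim1/\sqrt{pk}$. One might increase $\tau$, but each corrupted entry retains a bias $\beta\tau$, which gives an error $\sqrt p\,\beta\tau$ per point. The product of $\eta^4/(\beta\tau)$ and $\sqrt p\,\beta\tau$ is $\sqrt p\,\eta^4$. One of the two errors is therefore at least $p^{1/4}\eta^2$.

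## 4 Theoretical limits of the tuning parameters

We use the row and column sparsity condition of [3, 7], applied to each patch.

**Definition 4.1.** Let $P_i$ be the orthogonal projector onto the column space of $\mathcal CL^{(i)}$. Let $Q_i$ be the orthogonal projector onto the span of its rows and $\mathbf 1$. For $\nu\ge1$, the data are *$\nu$-regular* if, for every $i$:

- (a) $m_i\ge\bar k/\nu$;
- (b) the diagonal entries of $P_i$ are at most $\nu/p$, and those of $Q_i$ are at most $\nu/m_i$;
- (c) in each row and column of $S^{(i)}$, the fraction of nonzero entries is at most $(40\nu)^{-2}$.

The bound on $P_i$ follows from the tangent incoherence assumed in [10], where a bound on $Q_i$ is derived from independent sampling. There is no condition on $E$, or on the signs and sizes of the nonzero entries of $S$.

**Definition 4.2.** A program of the form (3) is *$\kappa$-balanced* if:

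- each $\psi_i\in C^1[0,\infty)$ is convex;
- on $(0,\infty)$, $\psi_i'$ is positive and $\psi_i'(\sigma)/\sigma$ is nonincreasing;
- $\psi_i'\le\kappa\psi_j'$ and $0<\beta_i\le\kappa\beta_j$ for all $i,j$.

This covers (2) whenever the $\lambda_i$ are within a factor $\kappa$ of each other and so are the $\beta_i$. It also covers $\psi_i(\sigma)=\sigma^\gamma$ for $1\le\gamma\le2$, which ranges from the nuclear norm to a graph Laplacian penalty.

For the lower bounds, fix $d\ge1$, $\kappa\ge1$, and $\nu$ sufficiently large in terms of $d$. Positive constants $c,C$ depend only on $d,\kappa,\nu$ and may change between occurrences. We draw $X_1,\dots,X_n$ independently and uniformly from $\mathcal M_\omega$, set $E=0$, and assume
$$n\ge p\ge C,\qquad \eta\le p^{-3/4},\qquad k:=n\eta^d\ge C\log n.\tag{7}$$
With high probability, all patch sizes are then of order $k$.

**Theorem 4.3 (published weights).** *Assume (7) and $k\le cp$, and let $S=0$. There is an $\omega$ for which the following holds with probability at least $1-1/n$. The data are $\nu$-regular, and every minimizer of (2) with the weights (5) satisfies*
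$$c\sqrt{p/k}\le\mathcal A(\hat S)\le C\sqrt{p/k}.$$

**Remark.** These data meet the hypotheses of [10, Theorem 4.2] once $k\ge C\log^2p$. For instance, take $d=1$, $n=p$ and $k=\log^3p$. Then the upper bound of [10] is attained up to a factor $O(\log^3p)$.

**Theorem 4.4 (better weights).** *Let the data be $\nu$-regular, on any manifold and with any $E$. Put $\bar\epsilon=\|\epsilon\|_2/\sqrt n$ and*
$$\lambda_i=\frac1{2p^{1/4}\bar\epsilon},\qquad \beta_i=\frac{42\,\nu^{3/2}}{\sqrt{p\bar k}}.$$
*Then every minimizer of (2) satisfies $\mathcal A(\hat S)\le7\sqrt\nu\,p^{1/4}$.*

For the matching lower bound, let $q$ be a sufficiently large integer depending only on $d$ and $\nu$. We consider two kinds of sparse noise, both independent of $X$.

- *Periodic noise:* $S_{sj}=1$ if $s\equiv j\pmod q$, and $S_{sj}=0$ otherwise.
- *Random noise:* the entries are independent, equal to $1$ or $-1$ with probability $1/(2q)$ each, and equal to $0$ otherwise.

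**Theorem 4.5 (all balanced weights).** *Assume (7), and let $S$ be periodic noise. There is an $\omega$ for which the following holds with probability at least $1-1/n$. The data are $\nu$-regular, and every minimizer $\hat Z=\tilde X-\hat S$ of every $\kappa$-balanced program satisfies*
$$\mathcal A(\hat S)\ge c\,p^{1/4}.$$
*For random noise and $k\le cp$, the same statement holds with $c\,(p/k)^{1/4}$ on the right.*

**Remark.** A single data set defeats all balanced programs at once. The weights and penalties may therefore depend on $X$ and $S$. In particular, no improvement in curvature estimation can avoid the bound, as long as the resulting weights are balanced. Together, Theorems 4.4 and 4.5 show that the worst-case amplification on regular data under the best balanced tuning is $\Theta(p^{1/4})$, throughout the range (7).

## 5 Decoupling the patches

The loss in §4 is not inherent in the estimation problem. On each patch, solve ordinary robust PCA with centering:
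$$\check S_i\in\operatorname*{arg\,min}_{S'\in\mathbb R^{p\times m_i}}\ \|\mathcal C(\tilde X^{(i)}-S')\|_*+\frac{4\nu}{\sqrt{pm_i}}\,\|S'\|_1.\tag{8}$$
Each patch containing $j$ gives an estimate of $S_j$. Let the $j$th column of $\bar S$ be the average of these estimates.

**Theorem 5.1.** *If the data are $\nu$-regular, then $\mathcal A(\bar S)\le57\,\nu^{3/2}$.*

**Remark.** The program (8) needs no estimate of the curvature or of the noise level. On the data of Theorem 4.5 with periodic noise, it is more accurate than every balanced joint program by a factor of at least $cp^{1/4}$. This does not conflict with the Swiss roll comparisons in [10], where $p\le20$.

## 6 Conclusion

For fixed intrinsic dimension and regular data, retuning lowers the amplification of NRPCA to order $p^{1/4}$, and balanced retuning cannot go further. The obstruction comes from the shared sparse matrix, since separate patches have bounded amplification.

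Two gaps in the dependence on $k$ remain. For the weights (5) and random supports, the worst case lies between $\sqrt{p/k}$ and $\sqrt{pk}$. For the best balanced weights and random noise, it lies between $(p/k)^{1/4}$ and $p^{1/4}$. We have not analyzed nonconvex penalties, strongly unequal weights, or the neighborhood updates of [10].

## 7 Appendix

Throughout, $b_j=\sum_{i:\,j\in N_i}\beta_i$, and $M_{s\cdot}$ denotes row $s$ of a matrix $M$.

### 7.1 Proof of the lower bounds in Theorems 4.3 and 4.5

In §7.1.1 we build second differences that detect the wave from random samples. In §7.1.2 we show that a minimizer can preserve the wave only if $a$ is large. The two theorems follow in §7.1.3 and §7.1.4. That an $\ell_1$ fidelity term removes features according to their scale is familiar from total variation denoising [2].

We always take $\sqrt p\le\omega\le1/\eta$, so that $\eta^2\le a\le1/p$. No constant depends on $\omega$. For any $A\in[4,\sqrt p]$, the integer $\omega=\lceil1/(\eta\sqrt A)\rceil$ is in this range by (7), and it gives
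$$A/4\le a/\eta^2\le A.\tag{9}$$

#### 7.1.1 Detecting the wave

Write $X_j=x(t_j)$. Let $I$ be the set of coordinates on which $x$ vanishes identically, so $|I|\ge p/2$. Divide the torus into $N$ cubical cells of side $h=2\pi/\lceil16\pi\sqrt d/\eta\rceil$. Then $h\asymp\eta$, $N\asymp n/k$, and $\omega h\le1/8$. Let $z_B$ be the center of the cell $B$. Within a cell or a patch we lift the parameters to $\mathbb R^d$.

**Lemma 7.1.** *In each setting of Theorems 4.3 and 4.5, the following hold with probability at least $1-1/n$.*

1. *Each cell contains at least $ck$ samples. Each patch contains, and each sample belongs to, between $ck$ and $Ck$ samples and patches respectively. If $t_i\in B$, then $N_i$ contains all samples in $B$ and in the cells sharing a face with $B$.*
2. *Each cell $B$ has a probability vector $\pi^B\in\mathbb R^n$, supported on its samples, with $\|\pi^B\|_\infty\le C/k$ and $\sum_j\pi_j^Bt_j=z_B$.*
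3. *The data are $\nu$-regular and $\epsilon_i\asymp\sqrt k\eta^2$. The projector of $\mathbb R^{N_i}$ onto affine functions of $t_j$ has diagonal entries at most $\nu/m_i$.*
4. *Periodic and random noise have at least $cpn$ nonzero entries in the rows $I$.*

**Proof.** The density of $t_j$ is proportional to $(1+\omega^{-2}\sin^2\omega t^1)^{1/2}\in[1,\sqrt2]$. Split each cell into $2^d$ equal subcubes. By Chernoff's bound [5] and (7), with probability at least $1-1/(2n)$ every subcube contains between $ck$ and $Ck$ samples.

Points in cells sharing a face are within distance $2\sqrt d\,h\le\eta/4$. By (6), $N_i$ contains all $j$ with $|t_j-t_i|\le\eta/2$ and none with $|t_j-t_i|>2\eta$. Also $j\in N_i$ if and only if $i\in N_j$. This proves part 1.

The sample means of the subcubes of $B$ lie one in each orthant around $z_B$. No hyperplane strictly separates them from $z_B$, so $z_B$ is a convex combination of them. Expanding the means gives part 2.

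For part 3, Taylor's theorem and (6) give $\epsilon_i\le C\sqrt k\eta^2$. The unit vector $d^{-1/2}\sum_l(\cos t_i^l\,\phi_l+\sin t_i^l\,\phi_l')$ is normal to the manifold at $X_i$. The component of $X_j-X_i$ along it has size at least $c|t_j-t_i|^2$. At least $ck$ samples of $N_i$ have $|t_j-t_i|\ge h/2$, so $\epsilon_i\ge c\sqrt k\eta^2$.

The bound on $P_i$ follows from §3. To bound $Q_i$ and the affine projector together, let $y_j$ be either the coordinates of $X_j-X_i$ along the normalized vectors $\partial_lx(t_i)$, or $t_j-t_i$. In both cases $|y_j|\le2\eta$ and $y_j=G(t_j-t_i)+O(\eta^2)$, where $G$ is diagonal with entries in $[1,\sqrt2]$. Let $f_j=b+\langle v,y_j\rangle$ for $j\in N_i$, and let $B$ contain $t_i$. Then
$$\langle f,\pi^{B+he_l}-\pi^B\rangle=hG_{ll}v_l+O(\eta^2|v|),\qquad |\langle f,\pi^B\rangle-b|\le2\eta|v|.$$
Each $\pi^B$ has Euclidean norm at most $C/\sqrt k$, and $\eta$ is small. Hence $\eta|v|+|b|\le C\|f\|_2/\sqrt k$, and so $\|f\|_\infty\le C\|f\|_2/\sqrt k$. This bounds the diagonals of both projectors by $C/m_i$. All constants so far depend only on $d$, so conditions (a) and (b) hold for large $\nu$.

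For condition (c), fix $i$ and $s$ and condition on $t_i$. The number of $j\in N_i\setminus\{i\}$ with $S_{sj}\ne0$ is a sum of independent indicators. Its mean is at most $C'k/q$, where $C'$ depends only on $d$. By Chernoff's bound and a union bound over at most $n^2$ pairs, every row of every $S^{(i)}$ has at most $3C'k/q$ nonzero entries.

Moreover, each column has at most $2p/q$ nonzero entries, and the rows $I$ have at least $pn/(4q)$ in total. For periodic noise this is immediate. For random noise it follows from Chernoff's bound and $p\ge k\ge C\log n$. These events fail with total probability at most $1/(2n)$. Taking $q$ large proves (c) and part 4. $\square$

From now on we work on this event, and all arguments are deterministic. For $t_i\in B$, define
$$g_i=c_0\sqrt k\,\big(2\pi^B-\pi^{B+he_1}-\pi^{B-he_1}\big),$$
where the constant $c_0$ is small enough that $\|g_i\|_2\le1$. This vector is supported on $N_i$, and we also view it as an element of $\mathbb R^{N_i}$. It is orthogonal to all affine functions of $t_j$. By Taylor's theorem,
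$$\|g_i\|_\infty\le C/\sqrt k,\qquad \|Xg_i\|_2\le C\sqrt k\eta^2.\tag{10}$$

For an estimate $\hat Z$, put $H=\hat Z-X=S-\hat S$ and $\delta=\|H\|_{2,1}/n$. Lemma 7.1 gives
$$\mathcal A(\hat S)\ge c\,\delta/\eta^2.\tag{11}$$

**Lemma 7.2.** *There is a constant $c_1\in(0,1]$ such that $\delta\le c_1a$ implies $\sum_i|\langle\hat Z_{1\cdot},g_i\rangle|\ge cn\sqrt k\eta^2$.*

**Proof.** Put $F_B=\langle\hat Z_{1\cdot},\pi^B\rangle$ and $\chi_B=\cos(\omega z_B^1)$. Since $\omega$ is an integer and $0<\omega h\le1/8$, we have $\sum_B\chi_B^2=N/2$. Also
$$|F_B-a\chi_B|\le\frac a8+\frac Ck\sum_{j:\,t_j\in B}|H_{1j}|.$$
Thus $\sum_B\chi_BF_B\ge3Na/8-Cn\delta/k\ge Na/4$ when $c_1$ is small. Summing by parts on the torus and using $a\omega^2=1$,
$$\sum_B|2F_B-F_{B+he_1}-F_{B-he_1}|\ge(2-2\cos\omega h)\sum_B\chi_BF_B\ge\frac{Nh^2}8.$$
Multiply by $c_0\sqrt k$, and use that every cell contains at least $ck$ samples. $\square$

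#### 7.1.2 The cost of preserving the wave

Let $\hat Z$ minimize (3), where the $\psi_i$ satisfy the first two conditions of Definition 4.2. Write $\mathcal C\hat Z^{(i)}=\sum_l\sigma_lu_lv_l^T$ with all $\sigma_l>0$, suppressing the index $i$. Note that $v_l\perp\mathbf 1$.

By [9], a subgradient of $\Psi_i$ at a matrix has a singular value decomposition in common with that matrix. Its singular values are $\psi_i'(\sigma_l)$ where $\sigma_l>0$, and at most $\psi_i'(0)$ elsewhere. The optimality conditions therefore give matrices
$$Y_i=\sum_l\psi_i'(\sigma_l)u_lv_l^T+W_i,\qquad W_iv_l=0,\quad W_i\mathbf 1=0,\quad \|W_i\|\le\psi_i'(0),$$
and a subgradient $\Gamma$ of $\|\cdot\|_1$ at $\hat S$, such that
$$\sum_i\langle Y_i,M^{(i)}\rangle=\sum_{s,j}b_j\Gamma_{sj}M_{sj}\qquad\text{for all }M\in\mathbb R^{p\times n}.\tag{12}$$
Put $\beta=\max_i\beta_i$ and $\mathcal E_{is}=\sum_l\psi_i'(\sigma_l)\,\sigma_l\,u_l(s)^2$. Taking $M=e_se_s^T\hat Z$ in (12) gives
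$$\sum_i\mathcal E_{is}\le Ck\beta\,\|\hat Z_{s\cdot}\|_1.\tag{13}$$

**Lemma 7.3.** *Suppose that $\delta\le c_1a$, and that $\sigma_*>0$ satisfies $\psi_i'(\sigma_*)\ge1$ for all $i$. Then*
$$\eta^4\le C\beta a\Big(\sigma_*+\frac1n\sum_i\|\hat Zg_i\|_2\Big).$$

**Proof.** Since $\psi_i'$ is nondecreasing and $\psi_i'(\sigma)/\sigma$ is nonincreasing, $\sigma/\psi_i'(\sigma)\le\sigma_*+\sigma$ for all $\sigma>0$. As $g_i\perp\mathbf 1$, we have $\hat Zg_i=\sum_l\sigma_l\langle v_l,g_i\rangle u_l$. Two applications of the Cauchy–Schwarz inequality give
$$\langle\hat Z_{1\cdot},g_i\rangle^2\le\mathcal E_{i1}\sum_l\frac{\sigma_l}{\psi_i'(\sigma_l)}\langle v_l,g_i\rangle^2\le\mathcal E_{i1}\big(\sigma_*+\|\hat Zg_i\|_2\big).$$
Take square roots, sum over $i$, and apply Cauchy–Schwarz again. By Lemma 7.2, (13), and $\|\hat Z_{1\cdot}\|_1\le2na$,
$$c\,n^2k\eta^4\le Ck\beta na\sum_i\big(\sigma_*+\|\hat Zg_i\|_2\big).\qquad\square$$

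#### 7.1.3 The published weights

Here $S=0$ and $m_i\le p$. So $\beta_i=\beta=p^{-1/2}$ and $\tau_i=\epsilon_i/(2\sqrt{m_i})\le C\eta^2$.

Fix $i$. Let $T$ have the columns $x(t_i)+Dx(t_i)(t_j-t_i)$ for $j\in N_i$, and let $\mathcal CT=U\Sigma V^T$ be a compact singular value decomposition. The columns of $U$ are tangent vectors, and the columns of $V$ are affine functions of $t_j$. Hence $V^Tg_i=0$. Since $k\ge C$, we also have $\|UV^T\|_\infty\le\nu/\sqrt{pm_i}\le\beta/2$.

The matrix $X^{(i)}-T$ has rank at most $2d+1$ and Frobenius norm at most $C\sqrt k\eta^2$. Therefore
$$\Psi_i(\mathcal CX^{(i)})\le\|\mathcal CX^{(i)}\|_*\le\langle UV^T,X^{(i)}\rangle+C\sqrt k\eta^2.$$
Let $\xi$ be the unit vector along $(I-UU^T)\hat Zg_i$, or zero if that vector vanishes. The matrix $UV^T+\xi g_i^T$ has spectral norm at most one and annihilates $\mathbf 1$. Inserting it in (4) gives
$$\Psi_i(\mathcal C\hat Z^{(i)})\ge\langle UV^T,X^{(i)}\rangle-\frac\beta2\|H^{(i)}\|_1+\|(I-UU^T)\hat Zg_i\|_2-\frac{(d+1)\tau_i}2.$$
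By (10) and $k\ge C$,
$$\|U^T\hat Zg_i\|_2\le\|Xg_i\|_2+\sqrt{\nu/p}\,\|g_i\|_\infty\|H^{(i)}\|_1\le C\sqrt k\eta^2+\frac\beta2\|H^{(i)}\|_1.$$
These three inequalities combine to give
$$\Psi_i(\mathcal C\hat Z^{(i)})+\beta\|H^{(i)}\|_1-\Psi_i(\mathcal CX^{(i)})\ge\|\hat Zg_i\|_2-C\sqrt k\eta^2.$$
Since $\hat Z$ is a minimizer, the left sides have a nonpositive sum. Thus $\frac1n\sum_i\|\hat Zg_i\|_2\le C\sqrt k\eta^2$.

If $\delta\le c_1a$, then Lemma 7.3 with $\sigma_*=\max_i\tau_i$ gives $a/\eta^2\ge c_2\sqrt{p/k}$ for a constant $c_2\le1$. Choose $A=\frac12c_2\sqrt{p/k}$ in (9), which is allowed when $k\le cp$. For this choice we must have $\delta>c_1a$. Now (9) and (11) give the lower bound in Theorem 4.3. $\square$

#### 7.1.4 All balanced weights

Let $\Xi$ agree with $S$ on the rows $I$ and vanish elsewhere. Every $\Xi^{(i)}$ has rank at most $r$, where $r=q$ for periodic noise and $r=Ck$ for random noise. Put $\sigma_*=\sqrt k\,a$. Multiply the objective by a positive number so that $1\le\psi_i'(\sigma_*)\le\kappa$ for all $i$, and then put $\zeta=\beta\sqrt{pk}$.

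Suppose that $\delta\le c_1a$. Then $\|H\|_1\le\sqrt p\,na\le n$. We first bound $\zeta$ by taking $M=\Xi$ in (12).

If $\Xi_{sj}\ne0$ and $|H_{sj}|<1$, then $\hat S_{sj}$ has the sign of $\Xi_{sj}$. So in all cases $\Gamma_{sj}\Xi_{sj}\ge|\Xi_{sj}|-2|H_{sj}|$. Balance gives $b_j\asymp k\beta$. By part 4 of Lemma 7.1,
$$\sum_i\langle Y_i,\Xi^{(i)}\rangle\ge ck\beta pn-Ck\beta n\ge c\,n\sqrt{pk}\,\zeta.\tag{14}$$

Split $Y_i=Y_i'+Y_i''$, where $Y_i''$ collects the terms with $\sigma_l>\sigma_*$. Then $\|Y_i'\|\le2\kappa$, so
$$\sum_i\langle Y_i',\Xi^{(i)}\rangle\le2\kappa\sum_i\|\Xi^{(i)}\|_*\le Cn\sqrt{rpk}.$$
For $\sigma_l>\sigma_*$ we have $\psi_i'(\sigma_l)\le\kappa\sigma_l/\sigma_*$. Hence $\|e_s^TY_i''\|_2^2\le\kappa\mathcal E_{is}/\sigma_*$. On the rows $I$ we have $\hat Z=H$, so (13) gives
$$\sum_i\sum_{s\in I}\|e_s^TY_i''\|_2^2\le\frac{Ck\beta\sqrt p\,na}{\sqrt k\,a}=Cn\zeta.$$
Since $\sum_i\|\Xi^{(i)}\|_F^2\le Cnpk$, it follows that $\sum_i\langle Y_i'',\Xi^{(i)}\rangle\le Cn\sqrt{pk\zeta}$. Comparing with (14) gives $\zeta\le C(\sqrt r+\sqrt\zeta)$, and therefore $\zeta\le C\sqrt r$.

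Next, (10) gives
$$\frac1n\sum_i\|\hat Zg_i\|_2\le C\sqrt k\eta^2+\frac C{n\sqrt k}\sum_i\|H^{(i)}\|_{2,1}\le C\sqrt k(\eta^2+\delta)\le C\sigma_*.$$
By Lemma 7.3, $\eta^4\le C\beta\sqrt k\,a^2\le Ca^2\sqrt{r/p}$. That is, $a/\eta^2\ge c_3(p/r)^{1/4}$ for a constant $c_3\le1$.

Choose $A=\frac12c_3(p/r)^{1/4}$ in (9). This is allowed when $p\ge C$ for periodic noise, and when $k\le cp$ for random noise. The choice does not depend on the program. So every minimizer of every $\kappa$-balanced program has $\delta>c_1a$, and (9) and (11) prove Theorem 4.5. $\square$

### 7.2 Proof of Theorem 4.4 and of the upper bound in Theorem 4.3

We compare $\hat S$ with the solution of a problem restricted to the support of $S$, as in the primal-dual witness method [12]. This separates the bias on the corrupted entries from the effect of the $R^{(i)}$.

#### 7.2.1 Two facts about a single patch

Let $P$ and $Q$ be orthogonal projectors on $\mathbb R^p$ and $\mathbb R^m$ with diagonal entries at most $\nu/p$ and $\nu/m$, where $\nu\ge1$. Put $\Pi^\perp K=(I-P)K(I-Q)$ and $\Pi K=K-\Pi^\perp K$. We write $K_\Omega$ for the matrix that agrees with $K$ on $\Omega$ and vanishes elsewhere. We use Schur's bound: $\|K\|^2$ is at most the largest row $\ell_1$ norm times the largest column $\ell_1$ norm.

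The second inequality below is of the type proved in [7].

**Lemma 7.4.** *If $\Omega$ contains at most a fraction $\alpha$ of each row and column, then*
$$\|(\Pi K)_\Omega\|_{2,1}\le2\nu\sqrt\alpha\,\|K\|_{2,1},\qquad \|K_\Omega\|_1\le3\alpha\nu\|K\|_1+\alpha\sqrt{pm}\,\|\Pi^\perp K\|_*.$$

**Proof.** Restricting a vector in the range of $P$ or $Q$ to a fraction $\alpha$ of its coordinates multiplies its norm by at most $\sqrt{\alpha\nu}$. Also $\|KQ\|_F\le\sqrt{\nu/m}\,\|K\|_{2,1}$. From $\Pi K=PK+(I-P)KQ$ we get
$$\|(\Pi K)_\Omega\|_{2,1}\le\sqrt{\alpha\nu}\,\|K\|_{2,1}+\sqrt m\sqrt{\alpha\nu}\,\|KQ\|_F\le2\nu\sqrt\alpha\,\|K\|_{2,1}.$$

A matrix supported on $\Omega$ with entries in $[-1,1]$ has spectral norm at most $\alpha\sqrt{pm}$. By duality, $\|M_\Omega\|_1\le\alpha\sqrt{pm}\,\|M\|_*$ for every $M$. This handles $\Pi^\perp K$. For $K=e_se_j^T$, it also gives $\|(PKQ)_\Omega\|_1\le\alpha\nu$. The entries of $P$ and $Q$ are bounded by $\nu/p$ and $\nu/m$, so the same bound holds for $(PK)_\Omega$ and $(KQ)_\Omega$. Since $\Pi K=PK+KQ-PKQ$, summing over the entries of a general $K$ gives $\|(\Pi K)_\Omega\|_1\le3\alpha\nu\|K\|_1$. $\square$

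Entrywise bounds for low rank approximation under sparse perturbations were developed in [11]. We need a version for clipped singular values, with no spectral gap.

**Lemma 7.5.** *Let $L=PLQ$ and $\tau>0$. Let $W$ have row $\ell_1$ norms at most $\frac\tau4\sqrt{m/p}$ and column $\ell_1$ norms at most $\frac\tau4\sqrt{p/m}$. Write*
$$L+W=\sum_l\sigma_lu_lv_l^T,\qquad Y=\sum_l\min\{\sigma_l/\tau,1\}\,u_lv_l^T.$$
*Let $\hat P$ and $\hat Q$ project onto the left and right singular vectors with $\sigma_l>\tau/2$. Then their diagonal entries are at most $9\nu/p$ and $9\nu/m$, and*
$$\|Y-W/\tau\|_\infty\le20\nu/\sqrt{pm}.$$

**Proof.** We have $\|W\|\le\tau/4$. Let $\hat U,\hat\Sigma,\hat V$ collect the singular triples with $\sigma_l>\tau/2$, and put $G=W\hat V\hat\Sigma^{-1}$. Then $\|G\|\le1/2$ and $\hat U-G=L\hat V\hat\Sigma^{-1}$, so $\hat U=P(\hat U-G)+G$.

Put $\rho_1=\sqrt p\max_s\|\hat U_{s\cdot}\|_2$ and $\rho_2=\sqrt m\max_j\|\hat V_{j\cdot}\|_2$. The last identity gives $\rho_1\le\frac32\sqrt\nu+\frac12\rho_2$. By transposition, $\rho_2\le\frac32\sqrt\nu+\frac12\rho_1$. Hence $\rho_1,\rho_2\le3\sqrt\nu$.

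Let $\Delta=Y-W/\tau$, so that $\|\Delta\|\le5/4$. Since $\Delta(I-\hat Q)=L(I-\hat Q)/\tau$, we have
$$\Delta=\Delta\hat V\hat V^T+P\Delta(I-\hat Q).\tag{15}$$
Now $\|e_s^T\Delta\hat V\|_2\le\|\hat U_{s\cdot}\|_2+\|e_s^TW\hat V\|_2/\tau\le\frac{15}4\sqrt{\nu/p}$. So (15) gives $\|\Delta_{s\cdot}\|_2\le5\sqrt{\nu/p}$. By transposition, $\|\Delta e_j\|_2\le5\sqrt{\nu/m}$. Using (15) once more,
$$|\Delta_{sj}|\le\frac{15}4\sqrt{\frac\nu p}\cdot3\sqrt{\frac\nu m}+\sqrt{\frac\nu p}\Big(5+\frac54\cdot3\Big)\sqrt{\frac\nu m}=\frac{20\nu}{\sqrt{pm}}.\qquad\square$$

#### 7.2.2 The error bound for general weights

**Lemma 7.6.** *Let the data be $\nu$-regular, with corruption fractions at most $\alpha\in[0,(40\nu)^{-2}]$ in condition (c). Put*
$$\theta=2\max_i\tau_i\beta_i,\qquad \gamma_i=\min\{\epsilon_i^2/(2\tau_i),\ 2\|R^{(i)}\|_*\}.$$
*Suppose that $\beta_i\ge42\nu/\sqrt{pm_i}$ and $8\alpha\theta\sqrt{pm_i}\le\tau_i$ for all $i$. Then every minimizer of (2) satisfies*
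$$\sum_i\|\hat S^{(i)}-S^{(i)}\|_{2,1}\le n\bar k\sqrt{\alpha p}\,\theta+\Big(\frac4{\min_i\beta_i}+4\sqrt{\bar k}\Big)\sum_i\gamma_i+\sqrt{\bar k}\sum_i\Big(2\epsilon_i+\frac{\tau_i}2\Big).$$

**Proof.** *Step 1: the restricted problem.* Let $\Omega$ be the support of $S$, and use the same letter for its restriction to a patch. Let $w$ minimize
$$\sum_i\Big(\Psi_i\big(\mathcal C(L^{(i)}+w^{(i)})\big)+\beta_i\|S^{(i)}-w^{(i)}\|_1\Big)$$
over matrices supported on $\Omega$ with $\|w\|_\infty\le\theta$. Put $M_i=\mathcal C(L^{(i)}+w^{(i)})$ and $Y_i=\nabla\Psi_i(M_i)$. Then $Y_i$ is the maximizer in (4), and $Y_i\mathbf 1=0$.

The row means of $w^{(i)}$ have size at most $\alpha\theta$. So $\mathcal Cw^{(i)}$ has row $\ell_1$ norms at most $2\alpha m_i\theta$ and column $\ell_1$ norms at most $2\alpha p\theta$. Lemma 7.5 applies with $L=\mathcal CL^{(i)}$ and $W=\mathcal Cw^{(i)}$, and gives
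$$\|Y_i-w^{(i)}/\tau_i\|_\infty\le\frac{20\nu}{\sqrt{pm_i}}+\frac{\alpha\theta}{\tau_i}\le\frac{\beta_i}2.$$

Put $\Lambda_{sj}=\sum_{i:\,j\in N_i}(Y_i)_{sj}$, the partial derivative of the smooth part of the objective. Off $\Omega$ we get $|\Lambda_{sj}|\le b_j/2$. If $w_{sj}=\theta$, then $\Lambda_{sj}\ge3b_j/2$, and decreasing $w_{sj}$ would lower the objective. The case $w_{sj}=-\theta$ is symmetric. Thus the bound on $\|w\|_\infty$ is inactive. On $\Omega$, therefore, $\Lambda_{sj}$ is a subgradient of $b_j|\cdot|$ at $S_{sj}-w_{sj}$.

*Step 2: comparison.* Define $H$ by $\hat S=S-w-H$. By Step 1,
$$\sum_i\beta_i\|\hat S^{(i)}\|_1\ge\sum_i\Big(\beta_i\|S^{(i)}-w^{(i)}\|_1-\langle Y_i,H^{(i)}\rangle+\frac{\beta_i}2\|H^{(i)}_{\Omega^c}\|_1\Big).$$
Let $D_i(K)=\Psi_i(M_i+\mathcal CK)-\Psi_i(M_i)-\langle Y_i,K\rangle\ge0$. By (4), $\Psi_i$ has a $1/\tau_i$-Lipschitz gradient and is $1$-Lipschitz in the nuclear norm. Hence $D_i(R^{(i)})\le\gamma_i$. The objective at $\hat S$ is at most its value at $S-w$, so
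$$\sum_iD_i(R^{(i)}+H^{(i)})+\frac12\sum_i\beta_i\|H^{(i)}_{\Omega^c}\|_1\le\sum_i\gamma_i.\tag{16}$$

*Step 3: the error on the support.* Fix $i$, and take $\hat P,\hat Q$ from Lemma 7.5. Since $\hat Q\mathbf 1=0$, the matrix $\hat Q+\mathbf 1\mathbf 1^T/m_i$ is a projector. Define $\Pi$ using this projector and $\hat P$. Their diagonals are bounded by $10\nu/m_i$ and $10\nu/p$.

For $K$ with $\Pi^\perp K\ne0$, put $G=\Pi^\perp K/(2\|\Pi^\perp K\|_F)$. The matrix $Y_i$ is block diagonal with respect to the two projectors, and $\|\Pi^\perp Y_i\|\le1/2$. So $\|Y_i+G\|\le1$. Also $G\mathbf 1=0$ and $\langle G,M_i-\tau_iY_i\rangle=0$. Inserting $Y_i+G$ in (4) gives
$$D_i(K)\ge\tfrac12\|\Pi^\perp K\|_F-\tau_i/8,$$
which is also true if $\Pi^\perp K=0$. Consequently,
$$\|\Pi^\perp H^{(i)}\|_F\le\epsilon_i+2D_i(R^{(i)}+H^{(i)})+\tau_i/4.$$

Lemma 7.4, with $10\nu$ in place of $\nu$, gives $\|(\Pi H^{(i)})_\Omega\|_{2,1}\le\frac12\|H^{(i)}\|_{2,1}$. Hence
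$$\|H^{(i)}\|_{2,1}\le2\|H^{(i)}_{\Omega^c}\|_1+2\sqrt{\bar k}\,\|\Pi^\perp H^{(i)}\|_F.$$
Sum over $i$, apply (16), and add the bounds $\|w^{(i)}\|_{2,1}\le\bar k\sqrt{\alpha p}\,\theta$. $\square$

**Proof of Theorem 4.4.** Take $\alpha=(40\nu)^{-2}$. The weights give $\tau_i=p^{1/4}\bar\epsilon$. The first condition of Lemma 7.6 holds because $m_i\ge\bar k/\nu$. The second holds because $672\,\nu^{3/2}\alpha\le1$. Divide the conclusion by $n\sqrt{\bar k}\,\bar\epsilon$, and use $\sum_i\gamma_i\le n\bar\epsilon/(2p^{1/4})$ and $\sum_i\epsilon_i\le n\bar\epsilon$. This gives
$$\mathcal A(\hat S)\le2.1\sqrt\nu\,p^{1/4}+\Big(\frac{p^{1/4}}{21}+2\Big)+\Big(2+\frac{p^{1/4}}2\Big)\le7\sqrt\nu\,p^{1/4}.\qquad\square$$

**Proof of the upper bound in Theorem 4.3.** Apply Lemma 7.6 with $\alpha=0$. Its conditions hold because $\beta_i=p^{-1/2}$ and $k\ge C$. We have $\tau_i\le\epsilon_i$. Each $R^{(i)}$ has rank at most $2d+1$, so $\gamma_i\le C\epsilon_i$. The total error is therefore at most $C\sqrt p\sum_i\epsilon_i\le C\sqrt{pn}\,\|\epsilon\|_2$, which gives $\mathcal A(\hat S)\le C\sqrt{p/k}$. $\square$

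### 7.3 Proof of Theorem 5.1

Fix a patch and drop the index $i$, so that now $\epsilon=\|R\|_F$. Put $\beta=4\nu/\sqrt{pm}$ and $\alpha=(40\nu)^{-2}$. Define $\Pi$ from the projectors $P,Q$ of Definition 4.1. Let $\check L=\tilde X-\check S$ and $K=\check L-L$, so that $\check S-S=R-K$.

*Step 1: an entrywise bound.* This step is a version of the $\ell_1$ stability estimate of [7]. Let $\mathcal CL=U\Sigma V^T$ be a compact singular value decomposition. Since $\|UV^T\|_\infty\le\beta/4$, the subgradient inequality for the nuclear norm gives
$$\|\mathcal C\check L\|_*\ge\|\mathcal CL\|_*-\tfrac\beta4\|K\|_1+\|\Pi^\perp K\|_*.$$
With $\Omega$ the support of $S$, we also have
$$\|S+R-K\|_1\ge\|S+R\|_1+\|K\|_1-2\|K_\Omega\|_1-2\|R\|_1.$$
Compare the objective (8) at $\check S$ and at $S+R$, and bound $\|K_\Omega\|_1$ by Lemma 7.4. The result is
$$(1-8\alpha\nu)\|\Pi^\perp K\|_*+\big(\tfrac34-6\alpha\nu\big)\beta\|K\|_1\le2\beta\|R\|_1\le8\nu\epsilon.$$
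Both expressions in parentheses are at least $1/2$. So $\|\Pi^\perp K\|_F\le16\nu\epsilon$ and $\|K\|_1\le4\sqrt{pm}\,\epsilon$. It follows that
$$\|PK\|_{2,1}\le\sqrt{\nu/p}\,\|K\|_1\le4\sqrt{\nu m}\,\epsilon,\qquad \|(PK)_{s\cdot}\|_1\le\frac\nu p\|K\|_1\le4\nu\sqrt{m/p}\,\epsilon.\tag{17}$$

*Step 2: correcting one row.* Fix $s$, and put $f=(I-P)e_s$ and $z=f^TK$. We compare $\check L$ with $\check L-e_sz$. The joint program cannot make this change on one patch without affecting its neighbors. Since $f^T\mathcal CL=0$,
$$\mathcal C(\check L-e_sz)=(I-ff^T)\,\mathcal C\check L-Pe_s\,\mathcal Cz.$$
As $\|I-ff^T\|\le1$, the nuclear norm increases by at most $\sqrt{\nu/p}\,\|z\|_2$.

Put $y=(S+R-PK)_{s\cdot}$. Row $s$ of the sparse part changes from $y-z$ to $y$. By optimality, $\beta(\|y-z\|_1-\|y\|_1)\le\sqrt{\nu/p}\,\|z\|_2$. On the other hand,
$$\|y-z\|_1-\|y\|_1\ge\|z\|_1-2\sqrt{\alpha m}\,\|z\|_2-2\|(R-PK)_{s\cdot}\|_1.$$
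Together with (17), these inequalities give
$$\frac{\|z\|_1}{\sqrt m}\le\Big(2\sqrt\alpha+\frac1{4\sqrt\nu}\Big)\|z\|_2+2\|R_{s\cdot}\|_2+\frac{8\nu\epsilon}{\sqrt p}.$$
Since $z=zQ+(\Pi^\perp K)_{s\cdot}$, we also have $\|z\|_2\le\sqrt{\nu/m}\,\|z\|_1+\|(\Pi^\perp K)_{s\cdot}\|_2$. As $2\sqrt{\alpha\nu}+\frac14\le\frac12$, we conclude that
$$\|z\|_2\le2\|(\Pi^\perp K)_{s\cdot}\|_2+4\sqrt\nu\,\|R_{s\cdot}\|_2+16\nu^{3/2}\epsilon/\sqrt p.$$

*Step 3: summation.* The vector $z$ is row $s$ of $(I-P)K$. Taking the Euclidean norm over $s$ gives $\|(I-P)K\|_F\le52\,\nu^{3/2}\epsilon$. By (17),
$$\|\check S-S\|_{2,1}\le\|R\|_{2,1}+\|PK\|_{2,1}+\sqrt m\,\|(I-P)K\|_F\le57\,\nu^{3/2}\sqrt m\,\epsilon.$$
Finally, restore the index $i$. The triangle inequality, applied to each averaged column, gives
$$\sum_i\|\bar S^{(i)}-S^{(i)}\|_{2,1}\le\sum_i\|\check S_i-S^{(i)}\|_{2,1}\le57\,\nu^{3/2}\sum_i\sqrt{m_i}\,\epsilon_i\le57\,\nu^{3/2}\sqrt{n\bar k}\,\|\epsilon\|_2.\qquad\square$$
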